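# Splitting Proximal Algorithms without Local Compactness or Square Summability in Metric Spaces with a Negative Upper Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the splitting proximal algorithm for a finite sum of convex lower semicontinuous functions on a complete CAT($\kappa$) space with $\kappa<0$. We assume that each summand is Lipschitz on bounded subsets of its own domain, that the sum has a minimizer, and that the step-sizes tend to zero and have infinite sum. If the summands have no common minimizer, we prove that the algorithm with the quadratic kernel converges strongly to a minimizer. Neither local compactness, uniform convexity nor square summability of the step-sizes is required. The same holds for the curvature-adapted kernel, apart from one explicitly characterized exception, which cannot occur when the solution set is bounded or the step-sizes are cube summable. If the summands have a common minimizer, the algorithm converges weakly, and strongly in locally compact spaces. We apply the results to minimization over an intersection of convex sets and to centers of gravity. Examples show that the step-size conditions are sharp and that the strong convergence theorem fails for $\kappa=0$.

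**MSC:** 90C25; 90C48; 47J25; 53C23

**Keywords:** CAT($\kappa$) Space, Convex Optimization, Splitting Proximal Algorithms, Strong Convergence

## 1. Introduction

The proximal algorithm of Martinet [1] and Rockafellar [2] minimizes a convex function by solving a sequence of regularized problems. Since the regularization involves only the distance, it is meaningful in metric spaces. Jost [3] and Mayer [4] constructed proximal operators on complete CAT(0) spaces, and Bačák [5] proved weak convergence of the resulting algorithm. For a kernel $\phi$, the proximal operator of a function $g$ is

$$R_{\lambda g}(x):=\operatorname*{arg\,min}_{y\in X}\big[\lambda g(y)+\phi(d(x,y))\big],\qquad \lambda>0. \tag{1.1}$$

The classical choice is $\phi_0(t):=t^2/2$.

When the objective is a sum $f=\sum_{i=1}^N f_i$, the splitting proximal algorithm applies $R_{\lambda_k f_1},\dots,R_{\lambda_k f_N}$ in turn during its $k$th cycle. Bertsekas [6] proved its convergence in Euclidean spaces under a Lipschitz condition and the step-size rule

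$$\sum_k\lambda_k=+\infty,\qquad \sum_k\lambda_k^2<+\infty. \tag{1.2}$$

Bačák [7] extended this theorem to locally compact complete CAT(0) spaces, and Ohta and Pálfia [8] treated other curvature bounds as well as strongly convex objectives.

A kernel adapted to positive curvature was introduced by Kimura and Kohsaka [9] and used for splitting by Espínola and Nicolae [10]. Its counterpart for CAT($-1$) spaces, $\phi_{-1}(t):=\tanh t\,\sinh t$, is due to Kajimura and Kimura [11]. With this kernel, Termkaew, Kumam and Chaipunya [12, Theorem 3.1] proved strong convergence of the splitting algorithm for Lipschitz components, assuming (1.2) and local compactness. They dispensed with local compactness and square summability when $f$ satisfies a uniform convexity condition [12, Theorem 3.3].

Convergence without local compactness was raised as a problem in [12, 13]. Recently, Pischke [14, Theorem 1.4] proved *weak* convergence in every complete CAT(0) space for the kernel $\phi_0$. He assumes (1.2) and the growth condition $f_i(x)-f_i(y)\le L(1+d(x,p))d(x,y)$, where $L>0$ and $p\in X$ are fixed.

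In this paper we show that a negative curvature bound gives a stronger conclusion under a weaker step-size rule. Let $X$ be a complete CAT($\kappa$) space with $\kappa<0$, rescaled so that $\kappa=-1$. Let each $f_i$ be proper, convex, lower semicontinuous (lsc), and Lipschitz on bounded subsets of its own domain. Suppose that $f$ has a minimizer and that

$$\lambda_k\to0,\qquad \sum_k\lambda_k=+\infty. \tag{1.3}$$

The order of the components may change arbitrarily from one cycle to the next. We prove the following.

* If the $f_i$ have no common minimizer, the algorithm with kernel $\phi_0$ converges **strongly** to a minimizer of $f$. With $\phi_{-1}$ the same is true unless the solution set is a geodesic ray or line along which the kernel produces an infinite drift. We give a necessary and sufficient condition for this exception (Theorem 3.5).
* If the $f_i$ have a common minimizer, the algorithm converges weakly to a minimizer for both kernels, and strongly if $X$ is locally compact (Theorem 3.6).

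For $\kappa<0$ these results contain [12, Theorem 3.1] and [14, Theorem 1.4]. The Lipschitz bound in [12] is stated on $\operatorname{dom}f$ but is used in the proof on each $\operatorname{dom}f_i$, and we read it in the latter sense. Section 5 shows that (1.3), the sign of $\kappa$, and the distinction between the two cases are all needed.

The main tool is a rigidity property. In negative curvature, a convex function of finite slope which is affine along a segment cannot descend from an interior point of the segment faster than it does along the segment. It follows that the solution set is at most one-dimensional when there is no common minimizer. Applied in an ultrapower of $X$, this yields the compactness that is otherwise assumed. Related restrictions are known for globally affine functions [15, 16] and for convex interpolation in hyperbolic space [17].

## 2. Preliminaries

We refer to [18, 19] for the facts recalled here. A geodesic space is a *CAT($\kappa$) space*, $\kappa\le0$, if distances between points of any geodesic triangle do not exceed the corresponding distances in a comparison triangle in the plane of constant curvature $\kappa$. For $\kappa<0$, multiplying the metric by $\sqrt{-\kappa}$ gives a CAT($-1$) space. As in [12], we make this normalization, and kernels are evaluated at the normalized distance. For $\phi_0$ this only multiplies the step-sizes by a constant.

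**Throughout Sections 2–4, $X$ is a complete CAT($-1$) space.** We write $[y,v]$ for the unique segment from $y$ to $v$, and $y_t=(1-t)y\oplus tv$ for its point at distance $t\rho$ from $y$, where $\rho=d(y,v)$. For every $x\in X$,

$$d(x,y_t)^2\le(1-t)d(x,y)^2+t\,d(x,v)^2-t(1-t)\rho^2, \tag{2.1}$$

$$\cosh d(x,y_t)\sinh\rho\le\cosh d(x,y)\sinh((1-t)\rho)+\cosh d(x,v)\sinh(t\rho), \tag{2.2}$$

$$d((1-t)x\oplus tv,\;y_t)\le(1-t)d(x,y). \tag{2.3}$$

A nonempty closed convex set $C$ has a single-valued metric projection $P_C$, and

$$d(x,P_Cx)^2+d(P_Cx,v)^2\le d(x,v)^2\qquad(v\in C). \tag{2.4}$$

A bounded sequence converges *weakly* (or *$\Delta$-converges*) to $p$ if, for each of its subsequences $(y_n)$, the point $p$ minimizes $v\mapsto\limsup_n d(y_n,v)$.

The *slope* of a convex function $g:X\to(-\infty,+\infty]$ at $x\in\operatorname{dom}g$ is

$$|\partial g|(x):=\sup_{y\ne x}\frac{\max\{g(x)-g(y),0\}}{d(x,y)}.$$

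By convexity, the quotient does not decrease when $y$ moves towards $x$ along $[x,y]$. Hence the supremum may be taken over any neighborhood of $x$.

**Definition 2.1.** A function $g$ satisfies *condition* (L) if it is proper, convex and lsc, and its restriction to each bounded subset of $\operatorname{dom}g$ is Lipschitz.

Under (L), both $g$ and $|\partial g|$ are bounded on bounded subsets of $\operatorname{dom}g$. Indicator functions of nonempty closed convex sets satisfy (L).

**Definition 2.2.** A *kernel* is an even real-analytic function $\phi:\mathbb R\to\mathbb R$ such that $\phi(0)=0$, $\phi''(0)>0$, $\phi'>0$ on $(0,\infty)$, $\phi'(t)\to\infty$ as $t\to\infty$, and

$$\left|\frac{\phi''(t)}{\phi'(t)}-\coth t\right|\le1\qquad(t>0). \tag{2.5}$$

Both $\phi_0$ and $\phi_{-1}$ are kernels. For them, the left side of (2.5) equals $\coth t-1/t$ and $2\tanh t/(1+\cosh^2t)$, respectively.

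We fix a kernel $\phi$. Since $\coth t>1$, we have $\phi''>0$. Thus $\psi:=(\phi')^{-1}$ is odd, increasing and real-analytic on $\mathbb R$. We also use the positive continuous functions

$$h(r):=\frac r{\phi'(r)},\qquad m(r):=\frac{\sinh r}{\phi'(r)},\qquad h(0)=m(0):=\frac1{\phi''(0)}.$$

A proper convex lsc function is bounded below by $-A-B\,d(x,\cdot)$ for some $A,B\ge0$. The function minimized in (1.1) is therefore coercive, lsc and strictly convex, so $R_{\lambda g}:X\to\operatorname{dom}g$ is well defined (see [19, Section 2.2]).

The next lemma is a version for general kernels of standard inequalities; compare [19, Lemma 2.2.23] and [12, Lemma 2.8].

**Lemma 2.3.** *Let $g$ be proper, convex and lsc, $y=R_{\lambda g}x$ and $r=d(x,y)$. For $v\in\operatorname{dom}g$ and $\rho=d(y,v)$,*

$$2\lambda h(r)\,(g(y)-g(v))\le d(x,v)^2-r^2-\rho^2, \tag{2.6}$$

*and, if $\rho>0$,*

$$\lambda m(r)\,(g(y)-g(v))\le\frac\rho{\sinh\rho}\big(\cosh d(x,v)-\cosh r\cosh\rho\big). \tag{2.7}$$

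*If $x\in\operatorname{dom}g$ and $|\partial g|(x)\le L$, then $r\le\psi(\lambda L)$.*

*Proof.* Minimality of $y$ and convexity of $g$ give

$$\lambda t\,(g(y)-g(v))\le\phi(d(x,y_t))-\phi(r).$$

Regarded as a function of $r^2$, the kernel is increasing and of class $C^1$, with derivative $1/(2h(r))$. Insert (2.1), divide by $t$ and let $t\downarrow0$ to obtain (2.6). Regarded as a function of $\cosh r$, the kernel has derivative $1/m(r)$, and (2.2) gives (2.7) in the same way. Finally, (2.6) with $v=x$ yields $r\phi'(r)\le\lambda(g(x)-g(y))\le\lambda Lr$. ∎

For $\phi_0$ the following property is classical [3]. We need it for all kernels.

**Lemma 2.4.** *If $g$ is proper, convex and lsc, then $R_{\lambda g}$ is nonexpansive.*

*Proof.* Let $y=R_{\lambda g}x$ and $y'=R_{\lambda g}x'$. Put $r=d(x,y)$, $r'=d(x',y')$, $D=d(x,x')$ and $\rho=d(y,y')$. We may assume $\rho>0$. Applying (2.7) twice gives

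$$\frac{\cosh d(x,y')-\cosh r\cosh\rho}{m(r)}+\frac{\cosh d(x',y)-\cosh r'\cosh\rho}{m(r')}\ge0. \tag{2.8}$$

By the four-point condition [18, Proposition II.1.11], there is a quadrilateral in $\mathbb H^2$ with the same side lengths as $x,y,y',x'$ and with diagonals at least as long. It also satisfies (2.8), so we may assume that the four points lie in $\mathbb H^2$.

Let $\xi$ be the unit speed line with $\xi(0)=y'$ and $\xi(\rho)=y$. By the law of cosines,

$$\begin{aligned}\cosh d(x,\xi(t))&=\cosh r\cosh(t-\rho)-Q\sinh(t-\rho),\\ \cosh d(x',\xi(t))&=\cosh r'\cosh t-Q'\sinh t,\end{aligned}$$

where $|Q|\le\sinh r$ and $|Q'|\le\sinh r'$. Since $\log\cosh$ is 1-Lipschitz, the ratio of these two expressions lies in $[e^{-D},e^D]$. Letting $t\to\pm\infty$, we get

$$e^{D-\rho}\ge\max\left\{\frac{\cosh r+Q}{\cosh r'+Q'},\ \frac{\cosh r'-Q'}{\cosh r-Q}\right\}. \tag{2.9}$$

Put $u=Q/m(r)$ and $u'=Q'/m(r')$. Then $|u|\le\phi'(r)$ and $|u'|\le\phi'(r')$, and (2.8) says that $u\ge u'$. Hence $Q-Q'$ is at least $u(m(r)-m(r'))$ and at least $u'(m(r)-m(r'))$. Condition (2.5) is equivalent to $\phi'|m'|\le\sinh$. As $\phi'$ is increasing,

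$$Q-Q'\ge-\phi'(\min\{r,r'\})\,|m(r)-m(r')|\ge-|\cosh r-\cosh r'|.$$

Thus the first ratio in (2.9) is at least 1 if $r\ge r'$, and the second is at least 1 if $r\le r'$. Therefore $D\ge\rho$. ∎

Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. The *ultrapower* $X^\omega$ consists of the bounded sequences in $X$ with the distance $\lim_\omega d(y_n,y_n')$, where sequences at distance zero are identified. We write $[y_n]$ for the class of $(y_n)$. The space $X^\omega$ is complete and CAT($-1$) [18, Lemma I.5.53 and Corollary II.3.10], and by uniqueness its geodesics are obtained termwise. Constant sequences embed $X$ as a closed convex subset, so there is a metric projection $P_X:X^\omega\to X$.

Let $g$ satisfy (L). Put $g^\omega(Y):=\lim_\omega g(y_n)$ if $Y$ has a representative $(y_n)$ in $\operatorname{dom}g$, and $g^\omega(Y):=+\infty$ otherwise. By (L) this is well defined. The function $g^\omega$ is convex, agrees with $g$ on $\operatorname{dom}g$, and is Lipschitz on bounded subsets of its domain. In particular, its slope is finite throughout its domain. The following lemma is a form of the weak lower semicontinuity of convex functions [5].

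**Lemma 2.5.** *If $g$ satisfies* (L)*, then $g(P_XY)\le g^\omega(Y)$ for all $Y\in X^\omega$.*

*Proof.* We may assume $Y=[y_n]$ with $y_n\in\operatorname{dom}g$. Let $c>g^\omega(Y)$, $C=\{g\le c\}$ and $p=P_XY$. For $\omega$-almost all $n$ we have $y_n\in C$, so $d(P_Cp,y_n)\le d(p,y_n)$ by (2.4). Hence $d(P_Cp,Y)\le d(p,Y)$. Uniqueness of the nearest point gives $p=P_Cp\in C$. ∎

## 3. Main Results

Let $f_1,\dots,f_N$ satisfy (L), and suppose that $f:=\sum_i f_i$ attains a finite minimum $f^*$. Put $S:=\operatorname{arg\,min}f$. We call the problem *consistent* if $\bigcap_i\operatorname{arg\,min}f_i\ne\varnothing$, and *inconsistent* otherwise.

Given $x^0\in X$, positive numbers $\lambda_k$, and arbitrary permutations $\pi_k$ of $\{1,\dots,N\}$, the *splitting proximal algorithm* is

$$x^{kN+j}:=R_{\lambda_k f_{\pi_k(j)}}(x^{kN+j-1}),\qquad k\ge0,\quad j=1,\dots,N. \tag{3.1}$$

We abbreviate $x_k:=x^{kN}$.

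Suppose that $z\in\operatorname{dom}f$ and $|\partial f_i|(z)\le L$ for all $i$. If $U$ is a composition of at most $N$ of the operators $R_{\lambda f_i}$, then Lemmas 2.3 and 2.4 give

$$d(Ux,z)\le d(x,z)+N\psi(\lambda L)\qquad(x\in X). \tag{3.2}$$

We begin with the rigidity property. A nonzero linear function shows that it is false in the Euclidean plane.

**Lemma 3.1 (Rigidity of the Slope).** *Let $g:X\to(-\infty,+\infty]$ be convex, and let $\gamma:[0,\ell]\to\operatorname{dom}g$ be a unit speed geodesic with $g(\gamma(t))=g(\gamma(0))+st$. If $|\partial g|(\gamma(t))$ is finite for $0<t<\ell$, then*

$$|\partial g|(\gamma(t))=|s|\qquad(0<t<\ell).$$

*Proof.* We first show that the slope is constant on the open segment. Let $w,w'$ be distinct interior points. Write $w'=(1-\theta)w\oplus\theta q$, where $q$ is an endpoint and $0<\theta<1$. Given $y$ with $g(y)<g(w)$, put $y'=(1-\theta)y\oplus\theta q$. Convexity and (2.3) give

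$$g(w')-g(y')\ge(1-\theta)(g(w)-g(y)),\qquad d(w',y')\le(1-\theta)d(w,y).$$

Thus $|\partial g|(w')\ge|\partial g|(w)$. By symmetry, the slope has a constant finite value $\sigma$ on the open segment. Clearly $\sigma\ge|s|$, and we may assume $\sigma>0$.

Now let $q=\gamma(0)$ and $w=\gamma(D)$ with $0<D<\ell$. Choose $y_n\to w$ such that

$$r_n:=d(w,y_n)>0,\qquad \frac{g(w)-g(y_n)}{r_n}\to\sigma.$$

Put $D_n=d(q,y_n)$. After passing to a subsequence, $(D_n-D)/r_n\to a\in[-1,1]$. Let $\beta_n$ be the angle at the vertex corresponding to $q$ in a comparison triangle for $q,w,y_n$ in $\mathbb H^2$. The law of cosines reads

$$\sinh^2\frac{r_n}2=\sinh^2\frac{D_n-D}2+\sinh D\,\sinh D_n\,\sin^2\frac{\beta_n}2.$$

Hence $r_n^{-2}\sin^2(\beta_n/2)\to(1-a^2)/(4\sinh^2D)$.

Fix $u\in\mathbb R$. Let $p_n$ be the midpoint of $[q,y_n]$, and put $v_n=\gamma((D_n-ur_n)/2)$. For large $n$, the point $v_n$ is interior to $[q,w]$, and the CAT($-1$) inequality gives

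$$\sinh^2\frac{d(p_n,v_n)}2\le\sinh^2\frac{ur_n}4+\sinh\frac{D_n}2\,\sinh\frac{D_n-ur_n}2\,\sin^2\frac{\beta_n}2.$$

With $c:=1/\cosh(D/2)<1$, it follows that

$$\limsup_n\frac{2d(p_n,v_n)}{r_n}\le\sqrt{u^2+c^2(1-a^2)}. \tag{3.3}$$

Convexity and the equality $|\partial g|(v_n)=\sigma$ give, respectively,

$$g(p_n)\le g(\gamma(D/2))-\tfrac12\big(g(w)-g(y_n)\big),$$

$$g(p_n)\ge g(\gamma(D/2))+\tfrac s2(D_n-D-ur_n)-\sigma\,d(p_n,v_n).$$

Combine these inequalities, divide by $r_n/2$ and use (3.3). We obtain

$$\sigma\le s(u-a)+\sigma\sqrt{u^2+c^2(1-a^2)}\qquad\text{for every }u\in\mathbb R.$$

Taking $u=a$ forces $a^2=1$, because $c<1$ and $0<\sigma<\infty$. Taking $u=0$ then gives $\sigma\le-sa\le|s|$. ∎

The next proposition is stated without condition (L), since we shall also apply it in $X^\omega$.

**Proposition 3.2 (Structure of the Solution Set).** *Let $f_1,\dots,f_N$ be proper convex functions on $X$ without a common minimizer. Suppose that their sum attains a finite minimum, and that all the $f_i$ have finite slope at each point of its set $S$ of minimizers. Then there are an interval $I\subset\mathbb R$, an isometry $\gamma$ of $I$ onto $S$, and numbers $s_i$ with $\sum_i s_i=0$ such that*

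$$f_i(\gamma(t))-f_i(\gamma(t'))=s_i(t-t')\quad(t,t'\in I),\qquad |\partial f_i|(\gamma(t))=|s_i|\quad(t\in\operatorname{int}I).$$

*If $I$ is a point, we take all $s_i=0$. Otherwise the $s_i$ are not all zero.*

*Proof.* The set $S$ is convex. On $S$, both $f_i$ and $-f_i=\sum_{j\ne i}f_j-f^*$ are finite and convex. Hence each $f_i$ is affine along every segment in $S$.

Fix $z\in S$ and an index $i$ such that $z$ does not minimize $f_i$. We claim that $f_i$ is injective on $S$. Suppose that $p\ne q$ belong to $S$ and $f_i(p)=f_i(q)$. For all small $\theta\ge0$, the points

$$p_\theta=(1-\theta)p\oplus\theta z,\qquad q_\theta=(1-\theta)q\oplus\theta z$$

are distinct, and $f_i$ is constant on $[p_\theta,q_\theta]$. By Lemma 3.1, the slope of $f_i$ vanishes at the midpoint of this segment, so $f_i(p_\theta)=\inf_Xf_i$. The affine function $\theta\mapsto f_i(p_\theta)$ is therefore constant on $[0,1]$. This gives $f_i(z)=\inf_Xf_i$, a contradiction.

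Now let $p,q,v\in S$ satisfy $f_i(p)<f_i(q)<f_i(v)$. Some point of $[p,v]$ has the value $f_i(q)$, so $q\in[p,v]$ by injectivity. It follows that

$$p\mapsto\operatorname{sgn}(f_i(p)-f_i(z))\,d(p,z)$$

maps $S$ isometrically onto an interval $I$. Let $\gamma$ be its inverse. The remaining assertions follow from the affinity of the components, the injectivity of $f_i$, and Lemma 3.1. ∎

We return to the standing assumptions. The following result replaces local compactness.

**Proposition 3.3 (Compactness of Approximate Solutions).** *Suppose that the problem is inconsistent. For $i=1,\dots,N$, let $(y_{n,i})_n$ be a bounded sequence in $\operatorname{dom}f_i$. Assume that*

$$d(y_{n,i},y_{n,1})\to0\ \text{ for all }i,\qquad\limsup_n\sum_i f_i(y_{n,i})\le f^*.$$

*Then a subsequence of $(y_{n,1})$ converges strongly to a point of $S$.*

*Proof.* Put $F=\sum_i f_i^\omega$. By Lemma 2.5, $F(Y)\ge f(P_XY)\ge f^*$, so $\min F=f^*$. If $Y$ minimized every $f_i^\omega$, then

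$$f_i(P_XY)\le f_i^\omega(Y)\le f_i(x)\qquad(x\in\operatorname{dom}f_i),$$

and the problem would be consistent. Hence Proposition 3.2 applies in $X^\omega$, and $\operatorname{arg\,min}F$ is isometric to an interval.

Suppose that $(y_{n,1})$ has no convergent subsequence. Since $X$ is complete, we may pass to a subsequence whose terms are pairwise at distance at least some $\varepsilon>0$. Consider the shifted sequences

$$Y_j:=[(y_{n+j,1})_n]\in X^\omega,\qquad j=0,1,2,\dots$$

These points form a bounded set and are pairwise at distance at least $\varepsilon$. For each $i$, the sequence $(y_{n+j,i})_n$ also represents $Y_j$. Thus $F(Y_j)\le f^*$, and all the $Y_j$ belong to $\operatorname{arg\,min}F$. This is impossible in an interval.

Therefore a subsequence converges, and its limit lies in $S$ by lower semicontinuity of the $f_i$. ∎

Estimates of the next type are familiar from the finite-dimensional subgradient method [20].

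**Lemma 3.4.** *Suppose that the problem is inconsistent. Let $K\subset S$ be bounded and let $\varepsilon>0$. There are $c,\bar\lambda>0$ with the following property. If $0<\lambda\le\bar\lambda$, if $T$ is the composition of $R_{\lambda f_1},\dots,R_{\lambda f_N}$ in any order, and if $x\in X$ satisfies $z:=P_Sx\in K$, then*

$$d(Tx,z)\le\max\{2\varepsilon,\ d(x,z)-c\lambda\}.$$

*Proof.* The slopes of the $f_i$ are bounded on $K$. For small $\lambda$, the case $d(x,z)\le\varepsilon$ therefore follows from (3.2).

If $d(x,z)>\varepsilon$, let $w\in[z,x]$ satisfy $d(w,z)=\varepsilon$. Then $P_Sw=z$, and Lemma 2.4 gives

$$d(Tx,z)\le d(x,z)-\varepsilon+d(Tw,z).$$

It thus suffices to find $c,\bar\lambda$ such that $d(Tw,z)\le\varepsilon-c\lambda$ whenever $\lambda\le\bar\lambda$, $z\in K$ and $d(w,S)=d(w,z)=\varepsilon$.

If this is impossible, there are such pairs $(w_n,z_n)$ and compositions $T_n$, with step-sizes $\mu_n\le1/n$, for which

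$$d(T_nw_n,z_n)>\varepsilon-\mu_n/n.$$

Restricting $n$ to an infinite set and relabeling the components, we may assume that the order is always $1,\dots,N$. Put

$$y_{n,0}=w_n,\qquad y_{n,i}=R_{\mu_nf_i}y_{n,i-1},\qquad r_{n,i}=d(y_{n,i-1},y_{n,i}).$$

By (3.2) these sequences are bounded. By (L), so are the numbers $f_i(y_{n,i})-f_i(z_n)$. Summing (2.6) with $v=z_n$ gives

$$\sum_i r_{n,i}^2+2\mu_n\sum_i h(r_{n,i})\big(f_i(y_{n,i})-f_i(z_n)\big)\le\varepsilon^2-d(T_nw_n,z_n)^2\le\frac{2\varepsilon\mu_n}n.$$

It follows first that $r_{n,i}\to0$, and hence that $h(r_{n,i})\to h(0)>0$. Dividing by $2\mu_n$, we then obtain $\limsup_n\sum_i f_i(y_{n,i})\le f^*$. By Proposition 3.3, a subsequence of $(y_{n,1})$ converges to a point of $S$. This contradicts $d(w_n,S)=\varepsilon$ and $r_{n,1}\to0$. ∎

We can now prove our main theorem.

**Theorem 3.5 (Splitting Proximal Algorithm: Inconsistent Case).** *Let $X$ be a complete CAT($-1$) space and $\phi$ a kernel. Let $f_1,\dots,f_N$ satisfy* (L) *and have no common minimizer, and suppose that $f=\sum_i f_i$ attains a finite minimum. Let $(x^n)$ be generated by (3.1), where $\lambda_k\to0$ and $\sum_k\lambda_k=+\infty$. Then $(x^n)$ converges strongly to a minimizer of $f$ in each of the following cases:*

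1. *$\phi=\phi_0$;*
2. *$\operatorname{arg\,min}f$ is bounded;*
3. *$N=2$;*
4. *$\sum_k\lambda_k^3<+\infty$.*

*More precisely, take $I$ and $s_i$ from Proposition 3.2 and put $\delta_k:=\sum_i\psi(\lambda_ks_i)$. Consider the condition*

$$\Big(\inf I=-\infty\ \text{ and }\ \sum_k\delta_k=+\infty\Big)\quad\text{or}\quad\Big(\sup I=+\infty\ \text{ and }\ \sum_k\delta_k=-\infty\Big). \tag{E}$$

*If* (E) *fails, then $(x^n)$ converges strongly to a minimizer of $f$. If* (E) *holds, then $d(x^0,x^n)\to\infty$.*

*Proof.* Recall that $\psi$ is odd and analytic, and that $\sum_i s_i=0$. Hence $\delta_k=O(\lambda_k^3)$, and $\delta_k=0$ if $\phi=\phi_0$ or $N=2$. So (E) fails in cases 1–4, and it remains to prove the last two assertions.

The analytic function $\lambda\mapsto\sum_i\psi(\lambda s_i)$ does not change sign for small $\lambda>0$. Reversing the orientation of $\gamma$ changes the sign of $\delta_k$ and preserves (E). We may therefore assume that $\delta_k\ge0$ for all large $k$. With $a:=\inf I$, condition (E) then says that $a=-\infty$ and $\sum_k\delta_k=+\infty$.

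The interval $I$ is closed, since $S$ is complete. The slopes of the $f_i$ on $S$ have a finite upper bound $L$, because they equal $|s_i|$ except possibly at the endpoints. Put $\eta_k:=N\psi(\lambda_kL)$. Then $|\delta_k|\le\eta_k\to0$, and (3.2) gives

$$d(x^{kN+j},z)\le d(x_k,z)+\eta_k\qquad(z\in S,\ 0\le j\le N). \tag{3.4}$$

**Step 1. A cycle acts on the interior of $S$ as a translation.** Let $t\in\operatorname{int}I$ and $t-\psi(\lambda s_i)\in I$. For $v\in X$ and $r=d(v,\gamma(t))$, Proposition 3.2 gives

$$\lambda f_i(v)+\phi(r)\ge\lambda f_i(\gamma(t))+\phi(r)-\lambda|s_i|r.$$

The right side is minimal at $r=\psi(\lambda|s_i|)$. The left side attains this minimal value at $v=\gamma(t-\psi(\lambda s_i))$. Hence

$$R_{\lambda f_i}\gamma(t)=\gamma(t-\psi(\lambda s_i)).$$

Composing these identities and using Lemma 2.4, we obtain

$$d(x_{k+1},\gamma(t-\delta_k))\le d(x_k,\gamma(t))\qquad\text{whenever }[t-\eta_k,t+\eta_k]\subset\operatorname{int}I. \tag{3.5}$$

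Suppose that (E) holds. Fix $t\in\operatorname{int}I$, take $k_0$ large, and put $\tau_k=t-\sum_{j=k_0}^{k-1}\delta_j$. By (3.5), $d(x_k,\gamma(\tau_k))$ is nonincreasing for $k\ge k_0$. Since $\tau_k\to-\infty$, (3.4) gives $d(x^0,x^n)\to\infty$.

For the rest of the proof, assume that (E) fails.

**Step 2. Convergence of certain distances.** For $b\in\operatorname{int}I$, define

$$K_b:=\begin{cases}\{\gamma(b)\}&\text{if }a=-\infty,\\ \gamma([a,b])&\text{if }a>-\infty.\end{cases}$$

We claim that $e_k:=d(x_k,K_b)$ has a finite limit.

If $a=-\infty$, then $\sum_k|\delta_k|<\infty$. By (3.5), $e_{k+1}\le e_k+|\delta_k|$ for large $k$, and the claim follows.

Let $a>-\infty$. Fix $b'\in(a,b)$ and $\varepsilon>0$. For a large $k$, write $P_{K_b}x_k=\gamma(t)$. There are two possibilities.

* If $t\ge b'$, then (3.5) applies and $t-\delta_k\in[a,b]$. Hence $e_{k+1}\le e_k$.
* If $t<b'$, then $t$ is a local minimizer on $I$ of the convex function $d(x_k,\gamma(\cdot))$, so $\gamma(t)=P_Sx_k$. Lemma 3.4 with $K=K_b$ gives $e_{k+1}\le\max\{2\varepsilon,e_k\}$.

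Thus $\max\{2\varepsilon,e_k\}$ is eventually nonincreasing. In particular $(e_k)$ is bounded, and $\limsup_k e_k\le\max\{2\varepsilon,\liminf_k e_k\}$. Letting $\varepsilon\downarrow0$ proves the claim.

**Step 3. We have $d(x_k,S)\to0$.** The points $P_Sx_k$ form a bounded set $K$. This is trivial if $I$ is a point, and otherwise it follows from Step 2. For any $\varepsilon>0$, Lemma 3.4 provides $c>0$ such that

$$d(x_{k+1},S)\le\max\{2\varepsilon,\ d(x_k,S)-c\lambda_k\}$$

for all large $k$. Since $\sum_k\lambda_k=+\infty$, the distance eventually falls to at most $2\varepsilon$, and it then stays at most $2\varepsilon$.

**Step 4. Conclusion.** Write $P_Sx_k=\gamma(t_k)$. The sequence $(t_k)$ is bounded. Suppose that it has cluster values $t'<t''$. By Step 3, both $\gamma(t')$ and $\gamma(t'')$ are strong cluster points of $(x_k)$. By Step 2, they are equidistant from $K_b$ for every $b\in\operatorname{int}I$. This is false for $b=(2t'+t'')/3$.

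Hence $(t_k)$ converges, and $(x_k)$ converges to a point of $S$. By (3.4), so does the whole sequence $(x^n)$. ∎

We complete the picture with the consistent case. The proof combines Fejér monotonicity, as in [21], with an argument over index ranges of small total step-size. The latter idea comes from Alber, Iusem and Solodov [22] and is also used in [14].

**Theorem 3.6 (Splitting Proximal Algorithm: Consistent Case).** *Let $X$ be a complete CAT($-1$) space and $\phi$ a kernel. Let $f_1,\dots,f_N$ satisfy* (L) *and have a common minimizer. If $\lambda_k\to0$ and $\sum_k\lambda_k=+\infty$, then the sequence (3.1) converges weakly to a minimizer of $f$. The convergence is strong if $X$ is locally compact.*

*Proof.* We may assume that $\min f_i=0$ for all $i$. Then $S=\bigcap_i\{f_i=0\}$. By (2.6), for each $z\in S$ the sequence $d(x^n,z)$ decreases to a limit $\ell(z)$. Put

$$E_k:=\sum_{j=1}^Nf_{\pi_k(j)}(x^{kN+j})\ge0.$$

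The iterates are bounded, and $h$ has a positive lower bound on bounded intervals. Summing (2.6) therefore gives

$$d(x^n,x^{n+1})\to0,\qquad\sum_k\lambda_kE_k<\infty.$$

Take any indices $k_j\to\infty$, and put $Y=[x_{k_j}]$ and $p=P_XY$. We show that $p\in S$. For each $i$, the outputs of the $f_i$-step in the cycles $k_j$ represent $Y$ and lie in $\operatorname{dom}f_i$. Hence $p\in\operatorname{dom}f$ by Lemma 2.5. By (3.2), there is $C>0$ such that

$$d(x_{k+1},p)\le d(x_k,p)+C\lambda_k\qquad(k\ge0). \tag{3.6}$$

Fix $\tau>0$. Let $n_j$ be the first index with $\sum_{k=k_j}^{n_j}\lambda_k>\tau$, and let $l_j$ minimize $E_k$ over $k_j\le k\le n_j$. Then

$$\sum_{k=k_j}^{l_j-1}\lambda_k\le\tau,\qquad E_{l_j}\le\frac1\tau\sum_{k\ge k_j}\lambda_kE_k\to0.$$

Put $Y'=[x_{l_j}]$ and $p'=P_XY'$. Every $f_i^\omega$ vanishes at $Y'$, so $p'\in S$ by Lemma 2.5. In particular, $d(Y,p')=\ell(p')=d(Y',p')$. Using (2.4) and (3.6), we get

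$$d(Y,p)^2+d(p,p')^2\le d(Y,p')^2=d(Y',p')^2\le d(Y',p)^2\le(d(Y,p)+C\tau)^2.$$

Letting $\tau\downarrow0$ gives $d(p,S)=0$, so $p\in S$.

Since $d(Y,\cdot)=\ell$ on $S$, the point $p$ is the unique minimizer of $\ell$ on $S$. It is therefore independent of $(k_j)$. Every subsequence $(y_j)$ of $(x^n)$ represents a point $Y$ of the above form. Hence, for all $v\in X$,

$$\limsup_j d(y_j,v)\ge d(Y,v)\ge d(Y,p)=\lim_j d(y_j,p).$$

This is weak convergence to $p$.

If $X$ is locally compact, the Hopf–Rinow theorem gives a strongly convergent subsequence. Its limit must be $p$, and so $\ell(p)=0$. ∎

## 4. Applications

In this section $\phi$ is any kernel, for example $\phi_0$ or $\phi_{-1}$, and the step-sizes satisfy only (1.3). The complete CAT($-1$) space $X$ need not be locally compact.

### 4.1. Minimization over a Convex Feasible Set

The proximal operator of the indicator function of a closed convex set is the metric projection onto that set. Theorem 3.5 thus allows us to minimize a cost over an intersection by projecting onto one set at a time. If the constraints raise the optimal value, the convergence is strong, with no regularity assumption on the intersection.

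**Corollary 4.1 (Proximal Projection Method).** *Let $g$ satisfy* (L)*, and let $C_1,\dots,C_M$ be closed convex sets. Suppose that $g$ attains a finite minimum on $C=\bigcap_jC_j$ and that $\min_Cg>\inf_Xg$. Then the minimizer of $g$ on $C$ is unique, and*

$$x_{k+1}:=P_{C_M}\cdots P_{C_1}R_{\lambda_kg}(x_k)$$

*converges strongly to it from every starting point.*

*Proof.* The function $g$ and the indicators of the $C_j$ satisfy (L) and have no common minimizer. All of them are constant on the solution set, which is therefore a point by Proposition 3.2. Apply case 2 of Theorem 3.5. ∎

### 4.2. Center of Gravity, Karcher Mean and Median

**Corollary 4.2 (Approximating Centers).** *Let $C_1,\dots,C_N$ be nonempty closed convex sets with empty intersection, at least one of which is bounded. Let $w_i>0$, $p\ge1$ and $f_i=w_i\,d(\cdot,C_i)^p$. Then the sequence (3.1) converges strongly to a minimizer of $\sum_i w_i\,d(\cdot,C_i)^p$.*

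*Proof.* The $f_i$ satisfy (L), and $\operatorname{arg\,min}f_i=C_i$, so they have no common minimizer. Their sum is convex, continuous and coercive. Its set of minimizers is therefore nonempty and bounded, and case 2 of Theorem 3.5 applies. ∎

For $p=2$ the limit is a center of gravity in the sense of [12], where the approximation result assumes a compact space and (1.2). For singletons $C_i$ that are not all equal, the limit is the Karcher mean when $p=2$ and a weighted median when $p=1$. The Karcher mean can also be treated by strong convexity [8], but the median objective is in general not uniformly convex.

## 5. Examples

The following examples show that the hypotheses of Theorem 3.5 on the step-sizes, on the minimizers and on the curvature cannot be dropped.

**Example 5.1 (The step-size conditions are exact).** The real line is a complete CAT($-1$) space.

Take $f_1(x)=|x|$ and $f_2(x)=|x-1|$. If $\sum_k\lambda_k<\infty$, the iterates travel a total distance of at most $2\sum_k\psi(\lambda_k)<\infty$. From a sufficiently distant starting point they cannot approach $S=[0,1]$.

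Next take $f_1(x)=2x$ and $f_2(x)=f_3(x)=-x$, so that $S=\mathbb R$. The $f_1$-step has length $\psi(2\lambda_k)$, so convergence requires $\lambda_k\to0$. For $\phi_{-1}$ we have $\psi(u)=u/2+u^3/24+O(u^5)$, and hence

$$x_{k+1}=x_k-\tfrac14\lambda_k^3+O(\lambda_k^5).$$

With this kernel, convergence requires $\sum_k\lambda_k^3<\infty$.

Consequently, for $\phi_0$, a step-size sequence guarantees convergence to a minimizer in all the problems of Theorem 3.5 if and only if it satisfies (1.3). For $\phi_{-1}$, it does so if and only if $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k^3<\infty$.

**Example 5.2 (Strong convergence can fail in the consistent case).** Hundal [23] constructed closed convex cones $K_1,K_2\subset\ell^2$ and a point whose alternating projections do not converge in norm. By homogeneity, we may take this point in the open unit ball $B$. Equip $B$ with the Klein metric

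$$\cosh d(x,y)=\frac{1-\langle x,y\rangle}{\sqrt{(1-\|x\|^2)(1-\|y\|^2)}}.$$

This is a complete CAT($-1$) space with the norm topology, and its geodesics are straight segments.

Let $p$ be the Hilbert projection of $x\in B$ onto $K_i$. Then $p\in B$, and $\langle x,y\rangle\le\langle p,y\rangle$ for $y\in K_i$, with equality at $y=p$. Therefore

$$\cosh d(x,y)\ge\cosh d(x,p)\cosh d(p,y)\qquad(y\in K_i\cap B).$$

So $p$ is also the hyperbolic projection of $x$ onto $K_i\cap B$. The indicators of these two sets satisfy (L) and have the common minimizer $0$. For them, (3.1) in cyclic order is Hundal's sequence, which does not converge strongly.

**Example 5.3 (The theorem fails for $\kappa=0$).** In the Euclidean plane, take the kernel $\phi_0$ and the fixed order $1,2,3$. Put $a_n=4^{-n}$ and $b_n=10^{-n}$ for $n\ge1$, and define

$$A_n(s,y)=a_n\big(y-b_n(1+(-1)^ns)\big),$$

$$f_1(s,y)=-y,\qquad f_2=\max\{0,\sup_nA_n\},\qquad f_3(s,y)=2|y|.$$

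These functions are convex and Lipschitz, they have no common minimizer, and $S=[-1,1]\times\{0\}$.

Start a cycle at $(s,0)$ with $|s|\le1/3$ and $\lambda=4b_n$. The first step gives $(s,\lambda)$. The proximal point of $\lambda A_n$ at $(s,\lambda)$ is

$$(s',y')=\big(s+(-1)^n\lambda a_nb_n,\ \lambda(1-a_n)\big),$$

and it satisfies $|s'|\le1/2$ and $3b_n\le y'\le4b_n$. At this point $A_n\ge a_ny'/2>0$, while $A_j\le a_ny'/4$ for $j>n$ and $A_j<0$ for $j<n$. Thus $f_2(s',y')=A_n(s',y')$. Since $f_2\ge A_n$ everywhere, the second step gives $(s',y')$. The third step gives $(s',0)$.

Starting from the origin, use $\lambda=4b_n$ until $(-1)^ns\ge1/4$, successively for $n=1,2,\dots$. Each phase is finite. A cycle changes $s$ by at most $1/100$, so $|s|\le1/3$ throughout. We have $\lambda_k\to0$. Also $\sum_k\lambda_k=\infty$, because the $k$th cycle changes $s$ by less than $\lambda_k$ and the total variation of $s$ is infinite. Thus (1.3) holds, but the iterates do not converge.
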